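# Subspace Identification via Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source domain adaptation relies on separating the latent variables that change across domains from those that do not. Li et al. (2023) showed that the $n_s$ changing variables are identifiable as a block under a linear independence condition on $n_s+1$ domains. Their proof differentiates a change-of-variables formula and solves a linear system for part of an unknown Jacobian. We give a proof that needs none of these steps. Two models of the same data have the same likelihood ratios between domains, and linear independence makes these ratios local coordinates for the changing variables. The reconstruction follows directly, even for non-differentiable mixing functions and dependent coordinates within each block. In the original smooth setting, exchanging the two models also shows that the reconstruction is globally invertible.

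## 1 Introduction

In multi-source domain adaptation (MSDA), data $\mathbf x$ are observed in several domains, indexed by $\mathbf u\in\mathcal U$. A common model writes $\mathbf x=g(\mathbf z_s,\mathbf z_c)$, where $g$ is an unknown invertible map, the distribution of $\mathbf z_s\in\mathbb R^{n_s}$ depends on the domain, and that of $\mathbf z_c\in\mathbb R^{n_c}$ does not. The identification problem asks whether every such model that fits the observed distributions recovers $\mathbf z_s$.

Kong et al. [2] recover each coordinate of $\mathbf z_s$ from $2n_s+1$ domains. The main theorem of Li et al. [1, Theorem 1] recovers $\mathbf z_s$ as a block from $n_s+1$ domains, a guarantee they call subspace identification. Appendix C discusses related work.

Although this conclusion mentions no derivatives, its proof and later variants [4, 5] work with the Jacobian of the map $h$ from estimated to true latent variables. In [1], the change-of-variables formula is expanded coordinate by coordinate and differentiated, which brings in second derivatives of $h$. These are removed by subtracting the equations of different domains. The remaining linear system forces a block of the Jacobian to vanish, and the conclusion is inferred from that block.

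We instead use the identity

$$r(\mathbf z_s)=\hat r(\hat{\mathbf z}_s),$$

where $r$ and $\hat r$ list the likelihood ratios between domains in the true and estimated models. The hypothesis of [1] makes $r$ locally injective, so $\mathbf z_s$ cannot move while $\hat{\mathbf z}_s$ is held fixed. The invariance of likelihood ratios is classical [6], and such ratios are an established tool in nonlinear ICA [7, 8, 9]. Our contribution is to show that this identity proves the theorem of [1] without being differentiated.

## 2 Two Models of the Data Generation Process

### 2.1 Data Generation Process

Let $\mathcal Z=\mathcal Z_s\times\mathcal Z_c$, where $\mathcal Z_s\subseteq\mathbb R^{n_s}$ and $\mathcal Z_c\subseteq\mathbb R^{n_c}$ are open. We compare two models.

- The true model draws $\mathbf z=(\mathbf z_s,\mathbf z_c)$ from a law $P_{\mathbf u}$ on $\mathcal Z$ with density $p(\mathbf z|\mathbf u)$, and outputs $g(\mathbf z)$.
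- The estimated model draws $\hat{\mathbf z}=(\hat{\mathbf z}_s,\hat{\mathbf z}_c)$ from a law $\hat P_{\mathbf u}$ on $\mathcal Z$ with density $\hat p(\hat{\mathbf z}|\mathbf u)$, and outputs $\hat g(\hat{\mathbf z})$.

The maps $g,\hat g:\mathcal Z\to\mathcal X$ are continuous bijections with continuous inverses. This includes the setting of [1], where they are treated as diffeomorphisms. The two outputs have the same law in every domain. Hence

$$h=(h_s,h_c):=g^{-1}\circ\hat g\quad\text{carries }\hat P_{\mathbf u}\text{ to }P_{\mathbf u}\text{ for every }\mathbf u.\tag{1}$$

Throughout, $\mathbf z$ and $\hat{\mathbf z}$ are linked by $\mathbf z=h(\hat{\mathbf z})$.

### 2.2 Identifying the Domain-Specific Variables

The block $\mathbf z_s$ is *subspace identifiable* if each of its coordinates is a function of $\hat{\mathbf z}_s$, that is, if $\mathbf z_s=\phi(\hat{\mathbf z}_s)$ for some map $\phi$ [1, 3]. The definition in [1] also calls the coordinate functions invertible. A continuous real function of two or more variables is never injective on an open set, so we read this as invertibility of $\phi$. We prove both existence and invertibility.

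## 3 Subspace Identifiability from Likelihood Ratios

We first state the theorem for two blocks, and then apply it to the four-block model of [1].

**Theorem 1 (Subspace Identification of $\mathbf z_s$).** *In the setting of Section 2.1, assume the following.*

- *A1 (Smooth and Positive Density): $p(\cdot|\mathbf u)$ and $\hat p(\cdot|\mathbf u)$ are positive and $C^1$ on $\mathcal Z$ for every $\mathbf u$.*
- *A2 (Block Independence): $p(\mathbf z|\mathbf u)=p(\mathbf z_s|\mathbf u)\,p(\mathbf z_c)$ and $\hat p(\hat{\mathbf z}|\mathbf u)=\hat p(\hat{\mathbf z}_s|\mathbf u)\,\hat p(\hat{\mathbf z}_c)$.*
- *A3 (Linear Independence): Write $\mathbf w(\mathbf z_s,\mathbf u)=\nabla_{\mathbf z_s}\log p(\mathbf z_s|\mathbf u)$. Each $\mathbf z_s\in\mathcal Z_s$ admits domains $\mathbf u_0,\dots,\mathbf u_{n_s}$ for which the vectors $\mathbf w(\mathbf z_s,\mathbf u_j)-\mathbf w(\mathbf z_s,\mathbf u_0)$, $1\le j\le n_s$, are linearly independent.*

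*Then:*

*(a) The map $h_s(\hat{\mathbf z}_s,\hat{\mathbf z}_c)$ is locally constant in $\hat{\mathbf z}_c$. In particular, if $\mathcal Z_c$ is connected, then $\mathbf z_s=\phi(\hat{\mathbf z}_s)$ for a continuous map $\phi$.*

*(b) If $\mathcal Z_c$ is connected and $h$ is a $C^1$ diffeomorphism, then $\phi$ is a $C^1$ diffeomorphism of $\mathcal Z_s$ onto itself.*

**Proof sketch.** First, the invariant factor cancels from every likelihood ratio between domains, which gives $r(\mathbf z_s)=\hat r(\hat{\mathbf z}_s)$. Second, A3 makes $r$ locally injective. A small change of $\hat{\mathbf z}_c$ leaves $r(\mathbf z_s)$ unchanged, and therefore leaves $\mathbf z_s$ unchanged. Finally, the identity passes A3 to the estimated model, so exchanging the models yields the inverse of $\phi$.

The complete proof is in Appendix A.1. The theorem contains that of [1]. A2 follows from the coordinate-wise independence and the invariance of $\mathbf z_c$ and $\hat{\mathbf z}_c$ used there, and $\mathbf w$ is then the vector defined there. As in [1], the domains in A3 may vary from point to point, and A3 is imposed only on the true model.

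Connectedness of $\mathcal Z_c$ holds in the usual case $\mathcal Z_c=\mathbb R^{n_c}$. It is used tacitly in [1] to pass from $\partial\mathbf z_s/\partial\hat{\mathbf z}_c=0$ to a function of $\hat{\mathbf z}_s$, and that step is false without it (Appendix B.1). Part (a) gives the vanishing derivative whether or not $\mathcal Z_c$ is connected.

The table compares what the two proofs use to obtain $\mathbf z_s=\phi(\hat{\mathbf z}_s)$.

| Ingredient | Proof in [1] | Proof of (a) |
|---|---|---|
| Jacobian determinant | introduced, differentiated, cancelled | not used |
| Derivatives of $h$ | first and second | none |
| Factorization of the density | over all coordinates | over two blocks |
| Role of A3 | solves a linear system for $\partial\mathbf z_s/\partial\hat{\mathbf z}_c$ | makes $r$ locally injective |

Part (b) uses the chain rule once. The proof in [1] ends with a nonsingular block triangular Jacobian, which by itself gives only local invertibility.

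The second model in [1] has a label $\mathbf y$ and four latent blocks, with

$$p(\mathbf z|\mathbf u,\mathbf y)=p(\mathbf z_1|\mathbf u)\,p(\mathbf z_2|\mathbf u,\mathbf y)\,p(\mathbf z_3|\mathbf y)\,p(\mathbf z_4).\tag{2}$$

**Corollary 1.1.** *Let two models of the form (2) have positive $C^1$ densities on a product of four connected open sets. Suppose that they give the same law of $\mathbf x$ for every $(\mathbf u,\mathbf y)$ and that $h$ is a $C^1$ diffeomorphism. Assume also:*

- *For some fixed label, $(\mathbf z_1,\mathbf z_2)$ satisfies A3 as the domain varies.*
- *For some fixed domain, $(\mathbf z_2,\mathbf z_3)$ satisfies A3 as the label varies.*

*Then $(\mathbf z_1,\mathbf z_2)$, $(\mathbf z_2,\mathbf z_3)$ and $\mathbf z_2$ are invertible functions of $(\hat{\mathbf z}_1,\hat{\mathbf z}_2)$, $(\hat{\mathbf z}_2,\hat{\mathbf z}_3)$ and $\hat{\mathbf z}_2$, respectively.*

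**Proof sketch.** Apply Theorem 1 once across domains and once across labels. The two resulting expressions for $\mathbf z_2$ have only the argument $\hat{\mathbf z}_2$ in common.

Details are in Appendix A.2. The two rank conditions are those used in the proof of [1, Corollary 1.1]. The statement there lists a single joint condition instead, which does not suffice (Appendix B.2).

## 4 Conclusion

Subspace identification follows from two facts: likelihood ratios between domains do not depend on the latent coordinates chosen, and under A3 they determine the domain-specific variables locally. This removes the Jacobian calculation from the proof, together with the regularity it required. **Limitation:** Like the original theorem, the result assumes exactly matched distributions, invertible mixing and a common support. We do not treat the identification of the invariant block, which [1] takes from [2] under a further assumption.

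## A Proofs of the Identification Results

### A.1 Proof of Theorem 1

Beyond basic integration and the chain rule, we use only the injectivity part of the inverse function theorem: *a $C^1$ map from an open subset of $\mathbb R^m$ to $\mathbb R^m$ is injective near any point where its derivative is invertible.*

*Proof.* Fix any domain $\mathbf u_*$ and put

$$r_{\mathbf u}(\mathbf z_s)=\frac{p(\mathbf z_s|\mathbf u)}{p(\mathbf z_s|\mathbf u_*)},\qquad r=(r_{\mathbf u})_{\mathbf u\in\mathcal U}.$$

Define $\hat r$ from $\hat p$ in the same way.

**Step 1: The ratios agree.** By A2, $r_{\mathbf u}(\mathbf z_s)$ is the density of $P_{\mathbf u}$ with respect to $P_{\mathbf u_*}$, and likewise in the estimated model. By (1), every Borel set $A\subseteq\mathcal Z$ therefore satisfies

$$\int_A\hat r_{\mathbf u}(\hat{\mathbf z}_s)\,d\hat P_{\mathbf u_*}=\hat P_{\mathbf u}(A)=P_{\mathbf u}(h(A))=\int_{h(A)}r_{\mathbf u}(\mathbf z_s)\,dP_{\mathbf u_*}=\int_A r_{\mathbf u}(h_s(\hat{\mathbf z}))\,d\hat P_{\mathbf u_*}.$$

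So the first and last integrands agree almost everywhere. They are continuous and $\hat P_{\mathbf u_*}$ has positive density, so they agree everywhere:

$$r(h_s(\hat{\mathbf z}_s,\hat{\mathbf z}_c))=\hat r(\hat{\mathbf z}_s).\tag{3}$$

**Step 2: The ratios determine $\mathbf z_s$ locally.** Fix $\hat{\mathbf z}$, and take the domains that A3 provides at $\mathbf z_s=h_s(\hat{\mathbf z})$. At that point the $n_s$ functions $\log(r_{\mathbf u_j}/r_{\mathbf u_0})$ have the linearly independent gradients $\mathbf w(\mathbf z_s,\mathbf u_j)-\mathbf w(\mathbf z_s,\mathbf u_0)$. Together they form an injective map on a neighborhood $V$ of $\mathbf z_s$, so $r$ is injective on $V$ too.

Now change $\hat{\mathbf z}_c$ slightly. The value of $h_s$ stays in $V$ by continuity, and its image under $r$ is unchanged by (3). Hence the value of $h_s$ is unchanged.

A locally constant function on a connected set is constant. For connected $\mathcal Z_c$ we may thus take $\phi=h_s(\cdot,\mathbf c)$ with any $\mathbf c\in\mathcal Z_c$. This proves (a).

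**Step 3: Exchange the models.** Regard the $\log r_{\mathbf u}$ as functions on $\mathcal Z$ that ignore $\mathbf z_c$. A3 is equivalent to their gradients spanning a space of dimension $n_s$ at every point. Indeed, the vectors in A3 are differences of these gradients. Conversely, one can take $\mathbf u_0=\mathbf u_*$ and choose a basis among the gradients.

By (3), $\log\hat r_{\mathbf u}$ is the composition of $\log r_{\mathbf u}$ with the diffeomorphism $h$. By the chain rule, this composition preserves the dimension of the span. So the estimated model also satisfies A3.

Part (a), with the models exchanged, now gives $\hat{\mathbf z}_s=\psi(\mathbf z_s)$, where $\psi=(h^{-1})_s(\cdot,\mathbf c)$. Since $\mathbf z_s$ and $\hat{\mathbf z}_s$ each range over all of $\mathcal Z_s$, the $C^1$ maps $\phi$ and $\psi$ are mutually inverse. This proves (b). ∎

### A.2 Proof of Corollary 1.1

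*Proof.* With the label fixed, (2) gives A2 with changing block $(\mathbf z_1,\mathbf z_2)$. With the domain fixed and the label in the role of $\mathbf u$, it gives A2 with changing block $(\mathbf z_2,\mathbf z_3)$. Theorem 1 yields the first two claims.

In particular, $\mathbf z_2=a(\hat{\mathbf z}_1,\hat{\mathbf z}_2)=b(\hat{\mathbf z}_2,\hat{\mathbf z}_3)$ on a product set, for some functions $a$ and $b$. Fixing $\hat{\mathbf z}_3$ shows that $a$ does not depend on $\hat{\mathbf z}_1$, so $\mathbf z_2$ is a function of $\hat{\mathbf z}_2$. The same reasoning applied to the two inverse maps makes $\hat{\mathbf z}_2$ a function of $\mathbf z_2$, which supplies the inverse. ∎

## B Examples on the Assumptions

These examples explain how the statements are worded. The proofs do not use them.

### B.1 Connectedness

Let $\mathcal Z_s=\mathcal Z_c=\mathbb R\setminus\{0\}$ and $u\in\{1,2\}$. In both models, let the two latent variables be independent with laws $N(0,u)$ and $N(0,1)$. Let $g$ be the identity and let $\hat g(s,c)=(s\operatorname{sign}c,\,c)$, which is a diffeomorphism of $\mathcal Z$.

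The observed laws match by symmetry. A1 and A2 hold, and so does A3, since $w(s,2)-w(s,1)=s/2\ne0$. Yet $z_s=\hat z_s\operatorname{sign}\hat z_c$ is not a function of $\hat z_s$.

### B.2 The Rank Conditions for Four Blocks

For $U$ domains and $C$ labels, assumption A6 in the main text of [1] asks that $UC-1=n_1+n_2+n_3$, where $n_i=\dim\mathbf z_i$. It also asks that the $UC-1$ differences of log-density gradients from a base pair $(\mathbf u_0,\mathbf y_0)$ be linearly independent.

Take $u\in\{0,1\}$, $y\in\{0,1,2\}$, block dimensions $(1,3,1,1)$, and $\mathbf z\sim N(\mu(u,y),I_6)$ with

$$\mu(u,y)=(u;\ y^2+uy,\ y^2-uy,\ uy^2;\ y;\ 0).$$

The gradient differences from the pair $(0,0)$ are the five remaining vectors $\mu(u,y)$. They are independent because $1,u,y,y^2,uy,uy^2$ form a basis of the functions on the six pairs. So A6 holds.

Let $g$ be the identity, and let $\hat g$ be the orthogonal reflection that exchanges $(z_{2,1}+z_{2,2})/\sqrt2$ with $z_3$. Then $\hat{\mathbf z}$ is Gaussian with covariance $I_6$ and mean

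$$(u;\ y/\sqrt2+uy,\ y/\sqrt2-uy,\ uy^2;\ \sqrt2\,y^2;\ 0).$$

Both models have the form (2) with conditionally independent coordinates. But $z_{2,1}+z_{2,2}=\sqrt2\,\hat z_3$, so $\mathbf z_2$ is not a function of $\hat{\mathbf z}_2$.

## C Related Works

### C.1 Domain Adaptation

Kong et al. [2] use identification of the changing and invariant variables to justify adaptation across domains. Li et al. [1] reduce the number of domains by identifying blocks. The theorem reproved here is theirs, as is the idea of treating four blocks by varying domain and label separately. Ng et al. [10] allow causally related latent variables and identify blocks associated with the Markov blanket of the label. Shrestha and Fu [11] identify content and style under block independence, with a variability condition on sets in place of A3.

### C.2 Identification

Sun et al. [3] use subspace identification in continual learning, and Li et al. [4] combine the linear system argument with sparse mixing. Acartürk et al. [5] obtain block identification from a rank condition on score differences. In our notation, the score-difference route amounts to differentiating the logarithm of (3) and deducing that a Jacobian block vanishes. It is shorter than the calculation in [1], but it still needs $h$ to be differentiable and must then return from derivatives to functions. Step 2 draws the conclusion from (3) itself.

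The ingredients of our proof are known. Step 1 is the invariance of likelihood ratios that underlies the theory of sufficient statistics [6]. In nonlinear ICA, comparison with a reference domain identifies the sufficient statistics of exponential families up to an affine map [7, 8]. Closest in spirit are Sasaki and Takenouchi [9], who use density ratio estimation to recover a nonlinear subspace in the presence of nuisance variables, without conditional independence of the sources. An equality of ratios obtained without a Jacobian and extended by continuity also appears in [12], for a different observation model. Combining local injectivity with connectedness is the standard argument for uniqueness of lifts in topology. To our knowledge, these ingredients have not previously been combined into a proof of the theorem of [1].
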